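# For a Fixed Number of Secrets, Linearly Many Corner Points Approximate the Bayes Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes risk of a channel with $n$ inputs and $m$ outputs, seen as a function of the prior, is generated by finitely many corner points (Chatzikokolakis, Palamidessi and Panangaden). For fixed $n$, their number can be of order $m^{n-1}$. We show that almost all of them can be discarded at the cost of a small relative error. For every channel with $n\ge2$ and every $0<\varepsilon\le1$, some $2^{O(n)}m(\ln n/\varepsilon)^{n-2}$ corner points generate the risk within a factor $1+\varepsilon$, at all priors simultaneously. For fixed $n$ and $m\ge 2n$, we determine the worst-case size of such a generating set up to a constant factor: it is $m\min\{m,1/\varepsilon\}^{n-2}$. We also give a deterministic construction of a generating set of priors, still linear in $m$ but with a worse dependence on $n$ and $\varepsilon$. It approximates the best channel-dependent constants in the Hellman-Raviv and Santhi-Vardy bounds. When a fixed protocol such as Crowds is run $\tau$ times, $O(\tau)$ points suffice for fixed $\varepsilon$.

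## 1 Introduction

A randomized protocol that hides a secret can be modelled by a channel from secrets to observations. An adversary who knows the prior does best by guessing a most likely secret given what was observed. The probability $P_e$ that this guess is wrong is the *Bayes risk*. The designer of the protocol rarely knows the prior, and so needs statements about $P_e$ that hold for all priors.

Chatzikokolakis, Palamidessi and Panangaden [5, Theorem 4.2], [6] reduced such statements to a finite computation. They characterized a finite set of priors, the *corner points*, from which the graph of $P_e$ is obtained by convex combination. Any concave function that bounds $P_e$ on these points bounds it everywhere. In this way they sharpened, channel by channel, the bounds of Hellman and Raviv [15] and of Santhi and Vardy [19].

The difficulty is the size of the set. With $n$ secrets and $m$ observations it can have order $m^{n-1}$, and $m$ is large when the observations are traces or the results of many runs. We ask how many points are needed if a factor $1+\varepsilon$ is tolerated. The error has to be relative: the risk and the bounds compared with it vanish at the vertices of the simplex, and after many runs they may be exponentially small everywhere.

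### 1.1 Contribution

Call a finite set $U$ of priors an *$\varepsilon$-base* if every prior $x$ is a convex combination $\sum_u\lambda_u u$ of points of $U$ with $P_e(x)\le(1+\varepsilon)\sum_u\lambda_uP_e(u)$. The theorem of [5] provides a $0$-base. Below, $n\ge2$, $0<\varepsilon\le1$, and $p$ is the least positive entry of the channel matrix.

1. Every channel has an $\varepsilon$-base, made of corner points, of size at most
$$2^{O(n)}\min\Big\{m\Big(\frac{\ln n}{\varepsilon}\Big)^{n-2},\ \ln\frac ep\,\Big(\frac{\ln n}{\varepsilon}\Big)^{n-1}\Big\}$$
(Theorem 4.1). Thus the exponent of $m$ drops from $n-1$ to $1$, with no assumption on the matrix.

2. For $m\ge2n$, some channels require $32^{-n}m\min\{m/n,1/\varepsilon\}^{n-2}$ points (Theorem 5.1). For fixed $n$, this settles the worst case up to a constant factor, uniformly in $m$ and $\varepsilon$. For growing $n$, a gap of at most $(O(\ln n))^n$ remains.

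3. An $\varepsilon$-base of size $\min\{m,\ln(e/p)\}\,(n/\varepsilon)^{O(n)}$, not necessarily made of corner points, can be computed deterministically (Theorem 6.1). For fixed $n$ and $\varepsilon$ this takes $O(m^2\log (2m))$ operations. It yields the best multiple of any nonnegative concave function that bounds $P_e$, within a factor $1+\varepsilon$.

### 1.2 Related work

After taking logarithms, the corner points of full support of a positive matrix are the vertices of a dual transportation polyhedron, or of a tropical hyperplane arrangement. There are at most $\binom{m+n-2}{n-1}$ of them, with equality for generic matrices [2, 9]. This count is not new. Neither is the idea of identifying a vertex by the degrees of a tree, which is Balinski's method of signatures [1]. Lemma 4.4 uses a variant of it.

An $\varepsilon$-base is essentially an approximate convex Pareto set, in the sense of Diakonikolas and Yannakakis [10], of the polyhedron $\{x\ge0:P_e(x)\ge1\}$. The general bound of Papadimitriou and Yannakakis [17] (see also [3]) gives $O((L/\varepsilon)^{n-1})$ points for fixed $n$. Here $L$ is the logarithmic range of the coordinates, which in our setting is $O(\ln(e/p))$. Convex combinations can improve the dependence on $\varepsilon$, but the general bounds that we know [10, 14] keep the power $L^{n-1}$. Our first bound does not involve $L$, and our second is linear in $\ln(e/p)$. The classical approximation of convex bodies [11] controls additive error, which does not suffice here.

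Certain extremal problems over priors are solved exactly by priors on two inputs. Examples are Bayes security [4] and the strong data processing constant [16]. Each of those results concerns a particular ratio, whereas an $\varepsilon$-base serves all concave upper bounds at once.

Our proofs borrow several standard devices: counting configurations by random sampling [8], isolating an optimum by a random perturbation of the objective [20], backward analysis [12], and repairing the failures of a sample in a second round [7]. Inequality (9) below is a version of a result of Hayakawa, Lyons and Oberhauser [13].

### 1.3 Plan of the paper

Section 2 fixes the notation. Section 3 relates corner points and $\varepsilon$-bases to bounds on the risk. Section 4 proves the main theorem and Section 5 the lower bound. Section 6 gives the construction and applies it to repeated runs of Crowds. The appendix recalls the exact count.

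## 2 Channels, decision rules and the Bayes risk

A channel is a stochastic matrix $(c_{io})$ with $n\ge2$ rows and $m$ columns, where $c_{io}$ is the probability of output $o$ given input $i$. Zero columns are ignored. The simplex of priors is $D^{(n)}$ and its vertices are $e_1,\dots,e_n$. We write $x(K)=\sum_{i\in K}x_i$ and $|x|=\sum_ix_i$. Logarithms are natural unless indicated.

For $x\in\mathbb R^n_+$ put
$$t_o(x)=\max_i c_{io}x_i,\qquad P_e(x)=\sum_o\Big(\sum_ic_{io}x_i-t_o(x)\Big).$$
On $D^{(n)}$ this is the Bayes risk. The formula makes sense for any nonnegative matrix. The function $P_e$ is concave and positively homogeneous. It is nondecreasing both in $x$ and in the entries of the matrix.

A *MAP rule at $x$* is a family $\phi_{io}\ge0$ with $\sum_i\phi_{io}=1$ for each $o$, such that $\phi_{io}>0$ implies $c_{io}x_i=t_o(x)$. Its *error vector* is $\eta_i=\sum_o(1-\phi_{io})c_{io}$. For every $z\in\mathbb R^n_+$,
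$$P_e(z)=\langle\eta,z\rangle-\mathrm{Reg}_\phi(z),\qquad \mathrm{Reg}_\phi(z)=\sum_{i,o}\phi_{io}\big(t_o(z)-c_{io}z_i\big).\tag{1}$$
The *regret* $\mathrm{Reg}_\phi$ is nonnegative and vanishes at $x$. If all coordinates of $x$ are positive, the supergradients of $P_e$ at $x$ are exactly the error vectors of the MAP rules at $x$. This is the usual formula for a sum of maxima of linear functions.

## 3 Approximate bases and bounds on the risk

Let $M_o(x)=\{i:c_{io}x_i=t_o(x)>0\}$. The output $o$ is a *tie* of $x$ if $|M_o(x)|\ge2$. We put $d_o(x)=|M_o(x)|-1$ for a tie and $d_o(x)=0$ otherwise.

The *tie graph* of $x$ is the bipartite graph on the support of $x$ and the ties of $x$, in which $o$ is joined to the elements of $M_o(x)$. The sets of inputs of its connected components are the *components* of $x$. Multiplying the components by separate factors close to $1$ changes no set $M_o$, so $P_e$ is linear under such a change.

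**Definition 3.1** *A nonzero $x\in\mathbb R^n_+$ is a* corner *if its tie graph is connected. A* corner point *is a corner in $D^{(n)}$.*

The following is the characterization of [5] in the form we need. The equations that define a corner may form any tree, and not only a chain as displayed in [5, Definition 4.1].

**Proposition 3.2** *There are finitely many corner points. Every $x\in\mathbb R^n_+$ is a sum of at most $n$ corners $u^h$ with $P_e(x)=\sum_hP_e(u^h)$.*

**Proof** A spanning tree of the tie graph determines a corner up to scale, which gives finiteness. Fix a MAP rule at $x$. The vectors at which it is a MAP rule form a pointed polyhedral cone, on which $P_e$ is linear. A vector of this cone with two or more components is not extreme, since one component can be scaled both up and down. So the extreme rays consist of corners, and Carathéodory's theorem applies. □

Let $V$ be the set of corners $u$ with $P_e(u)=1$. Every corner other than a multiple of some $e_i$ has exactly one multiple in $V$. Put
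$$Q=\{x\in\mathbb R_+^n:P_e(x)\ge1\},\qquad \mathrm{up}(W)=\mathrm{conv}(W)+\mathbb R^n_+.$$
By Proposition 3.2, $Q=\mathrm{up}(V)$, and each point of $Q$ lies in $\mathrm{up}(W)$ for some $W\subseteq V$ with $|W|\le n$.

Every $\varepsilon$-base contains $e_1,\dots,e_n$. The next proposition shows that $\varepsilon$-bases are exactly the sets on which concave bounds can be tested.

**Proposition 3.3** *Let $U\subseteq D^{(n)}$ be finite and contain $e_1,\dots,e_n$. Let $W=\{u/P_e(u):u\in U,\ P_e(u)>0\}$. The following are equivalent.*

1. *$U$ is an $\varepsilon$-base.*
2. *Every concave $g$ with $P_e\le g$ on $U$ satisfies $P_e\le(1+\varepsilon)g$ on $D^{(n)}$.*
3. *Statement 2 holds for the functions $g=\langle y,\cdot\rangle$ with all $y_i>0$.*
4. *$(1+\varepsilon)Q\subseteq\mathrm{up}(W)$.*

**Proof** Jensen's inequality gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

Assume 3. If $W$ is empty, small vectors $y$ show that $P_e\equiv0$, so $Q$ is empty. Otherwise, suppose that $x\in Q$ and $(1+\varepsilon)x\notin\mathrm{up}(W)$. Separation gives $y\ge0$ with $(1+\varepsilon)\langle y,x\rangle<\min_{w\in W}\langle y,w\rangle$. We may perturb $y$ to be positive and scale it so that the minimum is $1$. Then $P_e\le\langle y,\cdot\rangle$ on $U$ but $P_e(x)>(1+\varepsilon)\langle y,x\rangle$, a contradiction.

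Assume 4, and let $x\in D^{(n)}$. If $P_e(x)=0$, use the points $e_i$. Otherwise $(1+\varepsilon)x/P_e(x)$ is a convex combination of $W$ plus a nonnegative combination of the $e_i$. Hence $x=\sum_u\lambda_uu$ with $\lambda_u\ge0$ and $\sum_u\lambda_uP_e(u)\ge P_e(x)/(1+\varepsilon)$. The $\lambda_u$ sum to $1$ because all the points are priors. □

## 4 Few corner points suffice

We give each corner a weight, which measures how sharply $P_e$ bends there. We show that the total weight is only linear in $m$, and that the nearly optimal corners for any linear objective carry substantial weight. A base is then obtained by sampling according to the weights.

**Theorem 4.1** *There is an absolute constant $C_0$ with the following property. For every channel with $n\ge2$ inputs, $m$ outputs and least positive entry $p$, and for every $0<\varepsilon\le1$, there is an $\varepsilon$-base consisting of at most*
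$$C_0^{\,n}\min\Big\{m\Big(\frac{\ln n}{\varepsilon}\Big)^{n-2},\ \ln\frac ep\,\Big(\frac{\ln n}{\varepsilon}\Big)^{n-1}\Big\}$$
*corner points.*

Call a nonnegative matrix *generic* if all its tie graphs are forests. A cycle in a tie graph forces two products of distinct positive entries to be equal. There are finitely many such equations. Hence for each $\delta>0$ there is a generic $\tilde c$ with $e^{-\delta}c\le\tilde c\le c$.

**Lemma 4.2** *Let $\tilde Q,\tilde V$ be the sets associated with such a $\tilde c$. If $\tilde W\subseteq\tilde V$ and $e^\gamma\tilde Q\subseteq\mathrm{up}(\tilde W)$, then $c$ has an $(e^{\gamma+\delta}-1)$-base of at most $n+n|\tilde W|$ corner points.*

**Proof** Monotonicity and homogeneity give $e^\delta Q\subseteq\tilde Q\subseteq Q$. Replace each $w\in\tilde W$ by at most $n$ points of $V$ whose set $\mathrm{up}(\cdot)$ contains $w$. Normalize these points, add the $e_i$, and apply Proposition 3.3. □

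Until the end of Section 4.3, the matrix is generic, its row sums are at most $1$, and $V\neq\emptyset$. If $u\in V$ has support of size $r$, its tie graph is a tree, so $\sum_od_o(u)=r-1$.

**Definition 4.3** *For $0<\varepsilon\le1$ let $\kappa=(12\ln n+16)/\varepsilon$ and $k=n\kappa$. The* volume *and the* weight *of $u\in V$, with support of size $r$, are*
$$v(u)=\prod_{o\text{ tie of }u}\frac{t_o(u)^{d_o(u)}}{d_o(u)!},\qquad \nu(u)=\min\{1,\ k^{r-1}v(u)\}.$$

### 4.1 The total weight

Take independent Poisson processes of rate $1$ on $(0,\infty)$, one for each output. Let $\Pi_o(s)$ be the number of points of the $o$-th process in $(0,s]$. Let $s_o(x)$ be the second largest of the $n$ numbers $c_{io}x_i$, counted with multiplicity. Then $s_o(x)=t_o(x)$ at a tie, and $\sum_os_o(x)\le P_e(x)$.

Call a corner $x$ *matched* if $\Pi_o(s_o(x))=d_o(x)$ for every $o$. For $u\in V$ with support of size $r$, and for $\lambda>0$,
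$$\Pr[\lambda u\text{ is matched}]=e^{-\lambda\sum_os_o(u)}\lambda^{r-1}v(u)\ge e^{-\lambda}\lambda^{r-1}v(u).\tag{2}$$

**Lemma 4.4** *Fix the Poisson points, a set $S$ of at least two inputs, $i\in S$ and $a>0$. At most $4^n$ matched corners have support $S$ and $x_i=a$.*

**Proof** Let $r=|S|$. The degrees of the inputs in the tie tree are positive and have sum at most $2(r-1)$. So there are at most $\binom{2r-2}{r}\le4^n$ degree vectors. We show that two such corners $x,x'$ with the same degree vector are equal.

Put $\sigma_j=\mathrm{sgn}(x_j-x'_j)$ and $S_0=\{j\in S:\sigma_j=0\}$. Let $T_o=M_o(x)$ if $o$ is a tie of $x$, and $T_o=\emptyset$ otherwise. Define $T'_o$ likewise for $x'$. Equality of the degrees gives
$$\sum_o\sigma(T_o)=\sum_o\sigma(T'_o).\tag{3}$$
We claim that $\sigma(T_o)\ge\sigma(T'_o)$ for each $o$, and that in case of equality $T_o$ is either contained in $S_0$ or disjoint from it. This is trivial if both sets are empty. The other cases are as follows.

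- *Only $T_o$ is nonempty.* Then $\Pi_o(s_o(x'))=0<\Pi_o(t_o(x))$, so $s_o(x')<t_o(x)$. Thus at most one $j\in T_o$ has $\sigma_j\le0$, and $\sigma(T_o)\ge|T_o|-2\ge0$. Equality forces two elements, with signs $+1$ and $-1$.
- *Only $T'_o$ is nonempty.* By symmetry, $\sigma(T'_o)\le0$.
- *Both are nonempty and $t_o(x)>t_o(x')$.* Then $\sigma=1$ on $T_o$. Since $\Pi_o$ is nondecreasing, $|T_o|\ge|T'_o|$, and the claim follows.
- *Both are nonempty and $t_o(x)<t_o(x')$.* Then $\sigma(T'_o)=-|T'_o|\le-|T_o|\le\sigma(T_o)$. Equality forces $\sigma=-1$ on $T_o$.
- *Both are nonempty and $t_o(x)=t_o(x')$.* Then $\sigma\ge0$ on $T_o$ and $\sigma\le0$ on $T'_o$. Equality forces $T_o\subseteq S_0$.

By (3), equality holds for every $o$. So $S_0$ is a union of components of $x$. It contains $i$ and $x$ is a corner, so $S_0=S$. □

**Lemma 4.5** *With $\Gamma=n^3(4e)^n$,*
$$\nu(V)\le5\cdot2^n\,\Gamma\min\{m\kappa^{n-2},\ \ln(e/p)\,\kappa^{n-1}\}.$$

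**Proof** Fix a support $S$ of size $r\ge2$, and let $V_S$ be the set of points of $V$ with this support. For $V'\subseteq V_S$, $i\in S$ and $a>0$, let $\pi(a)$ be the probability that some matched corner $\lambda u$, with $u\in V'$ and $\lambda\le n$, has $\lambda u_i=a$.

Integrate (2) over $0<\lambda\le n$ against $d\lambda/\lambda$ and sum over $V'$. Substituting $a=\lambda u_i$ and applying Lemma 4.4, we obtain
$$e^{-n}n^{r-2}\sum_{u\in V'}v(u)\le4^n\int_0^\infty\pi(a)\,\frac{da}a.\tag{4}$$

*The bound in terms of $p$.* Take $V'=V_S$. Each $u\in V_S$ has a tie $o$ adjacent to $i$, and $pu_i\le t_o(u)\le P_e(u)=1$. So $\pi(a)=0$ for $a>n/p$. A matched corner with $x_i=a$ requires $\Pi_o(c_{io}a)\ge1$ for some $o$. Hence $\pi(a)\le\min\{1,a\}$, and the integral in (4) is at most $\ln(en/p)\le n\ln(e/p)$. This gives
$$\nu(V_S)\le k^{r-1}\sum_{u\in V_S}v(u)\le\Gamma\ln(e/p)\,\kappa^{r-1}.$$

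*The bound in terms of $m$.* Let $\vartheta>0$. Since $v(u)\ge\prod_o(t_o/d_o)^{d_o}$, a corner with $v(u)\le\vartheta^{r-1}$ has a tie with $t_o(u)\le n\vartheta$.

Fix a pair $(i,o)$. Let $V'$ consist of those $u\in V_S$ for which $o$ is a tie adjacent to $i$ and $t_o(u)\le n\vartheta$. Then $\pi(a)\le c_{io}a$, and $\pi(a)=0$ when $c_{io}a>n^2\vartheta$. The integral in (4) is therefore at most $n^2\vartheta$. Summing over the at most $nm$ pairs gives
$$\sum_{u\in V_S:\ v(u)\le\vartheta^{r-1}}v(u)\le\Gamma\,n^{2-r}m\,\vartheta.\tag{5}$$

If $r=2$, each output determines at most one point of $V_S$, so $\nu(V_S)\le m$. Let $r\ge3$. By (5), the corners with $v(u)\le k^{1-r}$ have total weight at most $\Gamma m\kappa^{r-2}$. For $h\ge1$, the number of corners with $(2^{h-1}/k)^{r-1}<v(u)\le(2^h/k)^{r-1}$ is, again by (5), at most
$$2\Gamma m\kappa^{r-2}\,2^{-(h-1)(r-2)}.$$
Each has weight $1$. Summing over $h$ gives $\nu(V_S)\le5\Gamma m\kappa^{r-2}$.

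Finally, there are fewer than $2^n$ supports, and $\kappa\ge1$. □

### 4.2 The weight of the nearly optimal corners

**Lemma 4.6** *For every $y\in\mathbb R^n_+$, the set*
$$\mathrm{Cap}(y)=\Big\{u\in V:\langle y,u\rangle\le e^\varepsilon\min_{w\in V}\langle y,w\rangle\Big\}$$
*has weight at least $2^{-n-1}$.*

**Proof** Since $V$ is finite, $\mathrm{Cap}(y+s\mathbf 1)\subseteq\mathrm{Cap}(y)$ for small $s>0$. So we may assume that $y$ is positive, and scale it so that the minimum is $1$.

The substitutions $c_{io}\mapsto c_{io}/y_i$ and $x_i\mapsto y_ix_i$ preserve all products $c_{io}x_i$, and hence ties, volumes and genericity. Row sums play no part in this proof, so we may assume $y=\mathbf 1$. Then $P_e(x)\le|x|$ for all $x$, with equality at some $x^*\in D^{(n)}$.

We construct a random corner $Z$ which, with probability at least $1/2$, is a multiple of a point of $\mathrm{Cap}(y)$. We then show that no single corner is too likely.

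*Step 1: a perturbed optimum.* Put $R=1/\kappa$ and $\beta=2R$. Draw $\rho$ uniformly from the simplex $\{\rho\in\mathbb R^n_+:|\rho|=R\}$. Almost surely all $\rho_i$ are positive. On the relative interior of $D^{(n)}$ consider
$$F_\rho(x)=P_e(x)+\sum_i\rho_i\ln x_i+\beta\sum_ix_i\ln x_i .$$
This function tends to $-\infty$ at the boundary, so its maximizers form a nonempty compact set. Let $X$ be the lexicographically largest maximizer.

The last two terms of $F_\rho$ are smooth. The first-order condition therefore gives a MAP rule $\phi$ at $X$, with error vector $\eta$, and a number $\theta$ such that
$$\eta_i+\rho_i/X_i+\beta\ln X_i=\theta\qquad\text{for all }i.\tag{6}$$
We take the lexicographically largest such $\phi$. Multiplying (6) by $X_i$ and summing gives
$$\theta=P_e(X)+R+\beta\sum_iX_i\ln X_i.\tag{7}$$
The inequality $F_\rho(X)\ge F_\rho((X+x^*)/2)$ and the concavity of $P_e$ give
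$$P_e(X)\ge\tfrac12\big(P_e(X)+1\big)-R\ln2-\beta\ln n.$$
With (7), this yields $\theta\ge1-R-3\beta\ln n$.

*Step 2: one component has half of the mass.* Suppose that two components $K,K'$ of $X$ satisfy $\beta X(K)>\rho(K)$ and $\beta X(K')>\rho(K')$. Multiply $X$ by $1+s/X(K)$ on $K$ and by $1-s/X(K')$ on $K'$. For small $|s|$ this stays in $D^{(n)}$, and $P_e$ is affine in $s$. The second derivative of $F_\rho$ at $s=0$ is
$$\frac{\beta X(K)-\rho(K)}{X(K)^2}+\frac{\beta X(K')-\rho(K')}{X(K')^2}>0,$$
which contradicts maximality.

The numbers $\beta X(K)-\rho(K)$, taken over all components, sum to $\beta/2$. So exactly one of them is positive, and it is at least $\beta/2$. We call the corresponding component the *core*. It satisfies $X(K)\ge1/2$.

*Step 3: attaching the other inputs.* Declare the inputs of the core *frozen*, and let $\lambda$ decrease from $1$ to $0$. In the current vector $z$, an unfrozen input $j$ has value $\lambda X_j$. A frozen input keeps the value it had when it was frozen. Take independent variables $\xi_{jo}$, uniform on $[0,1]$ and independent of $\rho$.

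Consider a pair $(j,o)$ with $\phi_{jo}>0$. While $j$ is unfrozen, it maximizes $c_{io}z_i$ among the unfrozen inputs $i$. The pair *comes up* at the first moment, with $\lambda>0$ and $j$ unfrozen, at which some frozen $i$ has $c_{io}z_i=c_{jo}z_j$. Up to and including that moment, $j\in M_o(z)$.

When the pair comes up, let $t=t_o(z)$. If $\xi_{jo}\le k\phi_{jo}t$, we freeze $j$ *through $o$*. Otherwise the pair is *lost*. Pairs that come up at the same value of $\lambda$ are treated one at a time in a fixed order, skipping those whose input has already been frozen. Each pair is treated at most once. Let $Z$ be the vector at $\lambda=0$.

Coordinates only decrease, so a tie between frozen inputs persists, with the same value of $t_o$. The support of $Z$ is the set of frozen inputs, and each of them is connected to the core by ties. Thus $Z$ is a corner. Also $Z\le X$ and $|Z|\ge1/2$.

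*Step 4: $Z$ is often nearly optimal.* Condition on $\rho$. A pair $(j,o)$ with $\phi_{jo}>0$ that is never lost satisfies $c_{jo}z_j=t_o(z)$ throughout, and contributes nothing to $\mathrm{Reg}_\phi(Z)$. A lost pair contributes at most $\phi_{jo}t$, and it has $k\phi_{jo}t<1$. Therefore
$$k\,\mathrm{Reg}_\phi(Z)\le\sum_{\text{pairs treated}}\min\{1,k\phi_{jo}t\}.$$
Each summand is the conditional probability that the treatment freezes an input. So the expectation of the sum is at most $n$, and $\mathbb E\,\mathrm{Reg}_\phi(Z)\le n/k=R$. By Markov's inequality, $\mathrm{Reg}_\phi(Z)\le2R$ with probability at least $1/2$.

By (6), $\eta_i\ge\theta-\rho_i/X_i$. Since $Z\le X$, we get $\langle\eta,Z\rangle\ge\theta|Z|-R$. On the event just described, (1) gives
$$\frac{P_e(Z)}{|Z|}\ge\theta-6R\ge1-\frac{7+6\ln n}{\kappa}\ge1-\frac\varepsilon2\ge e^{-\varepsilon}.$$
Hence $Z/P_e(Z)\in\mathrm{Cap}(y)$ with probability at least $1/2$.

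*Step 5: no corner is too likely.* Fix $u\in V$ with support $S$ of size $r$, and a nonempty $K\subseteq S$. Let $E$ be the event that the core is $K$ and $Z$ is a multiple of $u$. We prove that
$$\Pr[E]\le k^{r-1}v(u).\tag{8}$$
We may assume that $E$ can occur. On $E$ we have $Z=\alpha u$ with $\alpha=P_e(Z)\le|Z|\le1$.

The ties of $X$ in the core persist in $Z$ with the same sets $M_o$. They form, together with $K$, a subtree of the tie tree of $u$. Any other tie of $u$ has at most one neighbour in $K$, since there are no cycles. So the ties in this subtree form the set $O_K$ of ties of $u$ with $M_o(u)\subseteq K$, and $\sum_{o\in O_K}d_o(u)=|K|-1$.

Thus $E$ implies the following event $E_1$, which depends only on $\rho$: the set $K$ is a component of $X$, its ties are $O_K$ with the sets $M_o(u)$, and $X_K=\alpha u_K$ for some $\alpha\le1$. Here the subscript $K$ denotes restriction to $K$.

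To bound $\Pr[E_1]$, fix the $\rho_j$ with $j\notin K$. This also fixes $\rho(K)$. On the set $D'$ of positive priors whose restriction to $K$ is proportional to $u_K$, varying $\rho_K$ changes $F_\rho$ only by an additive constant. On $E_1$, the point $X$ is the lexicographically largest maximizer of $F_\rho$ on $D'$. Consequently $X$ is the same for all $\rho_K$ for which $E_1$ holds, and by (7) so is $\theta$.

For $i\in K$, equation (6) reads
$$\rho_i=X_i\Big(\theta-\beta\ln X_i-\sum_oc_{io}\Big)+\sum_o\phi_{io}t_o(X).$$
The only terms that can vary are the $\phi_{io}$ with $o\in O_K$. Root the subtree at some $i_0\in K$. For each $o\in O_K$, the numbers $\phi_{jo}t_o(X)$, where $j$ runs over the $d_o(u)$ children of $o$, lie in a simplex of volume $t_o(X)^{d_o(u)}/d_o(u)!$. The affine map from all these numbers to $(\rho_j)_{j\in K\setminus\{i_0\}}$ is triangular with unit diagonal, so it preserves volume. Moreover $t_o(X)\le t_o(u)$ for $o\in O_K$.

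The vector $(\rho_j)_{j\ne i_0}$ has density $(n-1)!/R^{n-1}$, and $(\rho_j)_{j\notin K}$ ranges over a simplex of volume $R^{n-|K|}/(n-|K|)!$. Since $n/R=k$, Fubini's theorem gives
$$\Pr[E_1]\le k^{|K|-1}\prod_{o\in O_K}\frac{t_o(u)^{d_o(u)}}{d_o(u)!}.$$

Now condition on a value of $\rho$ in $E_1$. For $j\in S\setminus K$, let $o_j$ be the first output on the path from $j$ to $K$ in the tie tree of $u$. Each tie $o\notin O_K$ of $u$ equals $o_j$ for exactly $d_o(u)$ inputs $j$.

On $E$, the input $j$ was frozen through an output that joins it to inputs frozen earlier, and those are connected to $K$ without using $j$. This output must be $o_j$. Hence $E$ implies $\xi_{jo_j}\le k\phi_{jo_j}t_{o_j}(u)$ for all $j\in S\setminus K$.

A product of $d$ nonnegative numbers with sum at most $1$ is at most $d^{-d}\le1/d!$. So the conditional probability of $E$ is at most
$$k^{r-|K|}\prod_{o\text{ tie of }u,\ o\notin O_K}\frac{t_o(u)^{d_o(u)}}{d_o(u)!}.$$
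Multiplying the two bounds proves (8).

Summing (8) over $K$, and using that probabilities are at most $1$, we see that $Z$ is a multiple of $u$ with probability at most $2^n\nu(u)$. By Step 4, $2^n\nu(\mathrm{Cap}(y))\ge1/2$. □

### 4.3 Sampling the base

Let $\Lambda(\varepsilon)$ be $2^{n+1}$ times the bound of Lemma 4.5. Then $\Lambda(\varepsilon/2)\le2^{n-1}\Lambda(\varepsilon)$. Let $J(\gamma)$ be the least size of a set $W\subseteq V$ with $e^\gamma Q\subseteq\mathrm{up}(W)$. Note that $J(\gamma)\le|V|$ for all $\gamma\ge0$.

**Lemma 4.7** *For $0<\varepsilon\le1$ we have $J(2\varepsilon)\le4n(n+1)\Lambda(\varepsilon)$.*

**Proof** Draw $u^1,u^2,\dots$ independently from $V$, with probabilities proportional to $\nu$. By Lemmas 4.5 and 4.6, each draw falls in any given cap with probability at least $1/\Lambda$, where $\Lambda=\Lambda(\varepsilon)$.

Fix $z\in e^\varepsilon Q$, and let $\Delta_s$ be the Euclidean distance from $z$ to $\mathrm{up}(\{u^1,\dots,u^s\})$. Suppose $\Delta_s>0$. Let $w$ be the nearest point, and put $y=w-z$. Then $y\ge0$, because the set is closed under adding nonnegative vectors. If $u^{s+1}\in\mathrm{Cap}(y)$, then
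$$\langle y,u^{s+1}\rangle\le\langle y,z\rangle<\langle y,w\rangle,$$
so moving from $w$ towards $u^{s+1}$ decreases the distance. Thus $\Pr[\Delta_{s+1}<\Delta_s]\ge\Pr[\Delta_s>0]/\Lambda$.

On the other hand, by Carathéodory's theorem, at most $n+1$ of the first $s+1$ draws have the property that removing them increases the distance. By symmetry, $\Pr[\Delta_{s+1}<\Delta_s]\le(n+1)/(s+1)$. Hence
$$\Pr[\Delta_s>0]\le\frac{(n+1)\Lambda}{s+1}.\tag{9}$$
For $s=\lfloor2(n+1)\Lambda\rfloor$ this is at most $1/2$. Let $W_1$ be the union of $n$ independent samples of that size. Then $z\notin\mathrm{up}(W_1)$ with probability at most $2^{-n}$.

Let $W$ attain $J(\varepsilon)$, and put $W_2=\{w\in W:e^\varepsilon w\notin\mathrm{up}(W_1)\}$. For some choice of $W_1$ we have $|W_2|\le2^{-n}|W|$. Also $e^{2\varepsilon}Q\subseteq e^\varepsilon\,\mathrm{up}(W)\subseteq\mathrm{up}(W_1\cup W_2)$. Therefore
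$$J(2\varepsilon)\le2n(n+1)\Lambda(\varepsilon)+2^{-n}J(\varepsilon).$$
Apply the same inequality with $\varepsilon/2,\varepsilon/4,\dots$ in place of $\varepsilon$. The terms involving $\Lambda$ decrease by a factor of at least $2$ at each step. The remainder tends to $0$ because $J$ is bounded. □

**Proof of Theorem 4.1** If $V$ is empty, then $P_e\equiv0$ and the $e_i$ suffice. Otherwise put $\delta=\varepsilon/6$ and choose a generic $\tilde c$ with $e^{-\delta}c\le\tilde c\le c$. Its row sums are at most $1$, and its least positive entry $\tilde p$ satisfies $\ln(e/\tilde p)\le2\ln(e/p)$.

Apply Lemma 4.7 to $\tilde c$ with parameter $\delta$, and then Lemma 4.2 with $\gamma=2\delta$. Since $e^{3\delta}\le1+\varepsilon$, we obtain an $\varepsilon$-base of at most $n+4n^2(n+1)\Lambda(\delta)$ corner points. The value of $\kappa$ for the parameter $\delta$ is at most $216\ln n/\varepsilon$, so this has the stated form. □

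**Example 4.8 (Ternary hypothesis testing)** For $n=3$, a generic positive channel has $\binom{m+1}2$ corner points in the interior of the simplex. By Theorem 4.1, $O(m/\varepsilon)$ corner points reproduce its risk within a factor $1+\varepsilon$, however small the entries of the matrix are.

## 5 The worst case

We now show that the factor $m$ and the exponent $n-2$ are both necessary.

**Theorem 5.1** *Let $n\ge2$, $m\ge2n$ and $0<\varepsilon\le1$. There is a channel with $n$ inputs and $m$ outputs for which every $\varepsilon$-base, whether or not it consists of corner points, has size at least*
$$32^{-n}\,m\min\{m/n,\ 1/\varepsilon\}^{n-2}.$$

**Proof** Name the inputs $0,1,\dots,d$, where $d=n-1$, and write $[q]=\{1,\dots,q\}$. Put
$$q=\min\Big\{\Big\lfloor\frac1\varepsilon\Big\rfloor,\Big\lfloor\frac{m-n}d\Big\rfloor\Big\},\qquad B=\Big\lfloor\frac{m-n}{dq}\Big\rfloor,$$
and let $T$ be large. For each $(b,j,l)\in[B]\times[d]\times[q]$, create an output with entry $\omega T^{-b}$ in row $0$, entry $\omega T^{qb-l}$ in row $j$, and zeros elsewhere. Choose $\omega>0$ so small that all row sums are below $1$.

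At least $n$ outputs remain. Give each of them a single nonzero entry, so as to make the matrix stochastic. They do not contribute to the risk. Thus $P_e=\omega P$, where
$$P=\sum_{b}P_b,\qquad P_b(x)=\sum_{j,l}\min\{T^{-b}x_0,\ T^{qb-l}x_j\}.$$
Let $U$ be an $\varepsilon$-base, and let $W$ consist of its points of positive risk, scaled so that $P=1$.

For a *label* $(b,\ell)\in[B]\times[q]^d$, define
$$x_0=T^b,\quad x_j=T^{\ell_j-qb},\qquad y_0=T^{-b},\quad y_j=T^{qb-\ell_j-1/2}.$$
Then $P(x)\ge|\ell|$ and $\langle y,x\rangle=1+dT^{-1/2}$. By Proposition 3.3(4), some $w\in W$ satisfies $\langle y,w\rangle\le\gamma/|\ell|$, where $\gamma=(1+\varepsilon)(1+dT^{-1/2})\le3$. Assign the label to such a $w$. We have
$$T^{-b}w_0\le\gamma/|\ell|\le3,\qquad T^{qb-l}w_j\le3T^{\ell_j-l+1/2}.$$

The first inequality bounds each term of $P_{b'}(w)$ with $b'>b$ by $3/T$. The second bounds each term with $b'<b$ by $3T^{-1/2}$. So $P_b(w)>1/2$ for large $T$, and $w$ determines $b$.

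The point $w$ then also determines the integers
$$\ell'_j=\#\{l\in[q]:T^{qb-l}w_j>3T^{-1/2}\},$$
and $\ell'_j\le\ell_j$ by the second inequality. Furthermore,
$$1=P(w)\le\gamma\,|\ell'|/|\ell|+3mT^{-1/2}.$$
Since $|\ell|\le dq$ and $dq\,\varepsilon/(1+\varepsilon)<d$, it follows that $|\ell|-|\ell'|\le d$ once $T$ is large enough in terms of $n$, $m$ and $\varepsilon$. So each $w$ receives at most $\binom{2d}d\le4^d$ labels, and $|U|\ge Bq^d4^{-d}$.

Finally, $Bq\ge m/(4d)$ and $q\ge\frac14\min\{m/n,1/\varepsilon\}$. The result follows from $d\,16^{n-1}\le32^n$. □

**Corollary 5.2** *Let $N_n(m,\varepsilon)$ be the maximum, over channels with $n$ inputs and $m$ outputs, of the least size of an $\varepsilon$-base. There is an absolute constant $C_1$ such that, for $n\ge2$, $m\ge2n$ and $0<\varepsilon\le1$,*
$$32^{-n}m\min\Big\{\frac mn,\frac1\varepsilon\Big\}^{n-2}\le N_n(m,\varepsilon)\le C_1^{\,n}\,m\min\Big\{\frac mn,\frac{\ln n}\varepsilon\Big\}^{n-2}.$$
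*In particular, for fixed $n$, $N_n(m,\varepsilon)=\Theta\big(m\min\{m,1/\varepsilon\}^{n-2}\big)$.*

**Proof** A generic matrix has $|V|\le2^n\binom{m+n-2}{n-1}\le2^n(3em/n)^{n-1}$ (see the appendix). Lemma 4.2, with $\gamma=0$ and small $\delta$, turns this into the upper bound with $m/n$ in the minimum. The remaining bounds are Theorems 4.1 and 5.1. □

We do not know whether the factor $\ln n$ can be removed. It arises from the range of the entropy term in $F_\rho$.

## 6 Application: computing bounds, and repeated runs of Crowds

The proof of Theorem 4.1 samples from the full set of corners, so it does not give a fast algorithm. A deterministic form of Step 3 in Lemma 4.6 does, at the price of a larger base. We count arithmetic operations, comparisons, and roundings to a power of two.

**Theorem 6.1** *Let $n\ge2$, $0<\varepsilon\le1$ and $\mu=\min\{m,\ln(e/p)\}$. An $\varepsilon$-base of at most $\mu\,(n/\varepsilon)^{O(n)}$ priors can be computed deterministically with $\mu\,m\log(2m)\,(n/\varepsilon)^{O(n)}$ operations.*

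**Proof** *The construction.* Put $\delta=\varepsilon/(4n^3)$. For $z\in\mathbb R_+^n$ and $j$ outside the support of $z$, let
$$G_{z,j}(a)=\sum_{o:\ t_o(z)\le c_{jo}a}t_o(z).$$
This is a nondecreasing, right-continuous step function, with $G_{z,j}(0)=0$ and $G_{z,j}(a)\le P_e(z+ae_j)$. For each integer $1\le h\le1/\delta$, the least $a$ with $G_{z,j}(a)\ge h\delta$, if there is one, is called a *stop* of $(z,j)$.

A *seed* is a vector $2^se_i$, with $s\in\mathbb Z$, such that $\delta\le2^sg\le1$ for some $j\ne i$ and some positive value $g$ of $G_{e_i,j}$. Each $G_{e_i,j}$ has at most $m$ positive values, and they lie in $[p,1]$. So the number of seeds is at most
$$\min\big\{n^2m(1+\log_2(1/\delta)),\ n(1+\log_2(1/(p\delta)))\big\}.$$

Starting from the seeds, repeatedly generate $z+ae_j$ from $z$, for every $j$ outside the support of $z$ and every stop $a$ of $(z,j)$. Each seed yields at most $2(n/\delta)^{n-1}$ vectors. Let $U$ consist of all these vectors, normalized, together with the $e_i$. Sorting finds the stops of a vector in $O(nm\log(2m)+n/\delta)$ operations, and the seeds are found in the same way. This gives the bounds on size and cost.

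*Correctness.* We verify Proposition 3.3(3). We may assume $P_e\not\equiv0$. Let $y$ be positive, and scale it so that $P_e\le\langle y,\cdot\rangle$ everywhere, with equality at some $x\neq0$. It suffices to find a generated vector $Z$ with $P_e(Z)\ge\langle y,Z\rangle/(1+\varepsilon)$.

Discard the inputs outside the support of $x$. Then $y$ is a supergradient at $x$, so it is the error vector of a MAP rule $\phi$ at $x$. Choose $i$ with $y_ix_i\ge P_e(x)/n$. Scale $x$ so that $x_i$ is a power of two and $1/2<P_e(x)\le1$.

Freeze $i$, and let $\lambda$ decrease from $1$ to $0$, giving each unfrozen $j$ the value $\lambda x_j$. Let $z$ denote the frozen part of the current vector. Freeze $j$ as soon as $\lambda x_j$ is a stop of $(z,j)$, one input at a time. Let $Z$ be the final vector.

There are at most $n$ stages, in each of which $z$ is constant. Suppose that during a stage the value of an unfrozen $j$ falls from $a_1$ to $a_2$. No stop lies in $(a_2,a_1]$, and $G_{z,j}(a_1)\le P_e(x)\le1$. Hence $G_{z,j}(a_1)-G_{z,j}(a_2)<\delta$.

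A pair $(j,o)$ contributes to $\mathrm{Reg}_\phi(Z)$ only if $\phi_{jo}>0$ and, in some stage in which $j$ is unfrozen, $c_{jo}a_2<t_o(z)\le c_{jo}a_1$. Its contribution is then at most $t_o(z)$. Summing over outputs, inputs and stages gives
$$\mathrm{Reg}_\phi(Z)\le n^2\delta=\frac{\varepsilon}{4n}.$$
Since $\langle y,Z\rangle\ge y_ix_i\ge1/(2n)$, equation (1) gives
$$P_e(Z)\ge(1-\varepsilon/2)\langle y,Z\rangle\ge\langle y,Z\rangle/(1+\varepsilon).$$

In particular $P_e(Z)>0$, so some input other than $i$ was frozen. At the first such event, a function $G_{x_ie_i,j}$ took a value in $[\delta,1]$. Thus $x_ie_i$ is a seed, and $Z$ is generated from it. □

**Corollary 6.2** *Let $g\ge0$ be concave on $D^{(n)}$, and suppose that there is a least constant $c^*\ge0$ with $P_e\le c^*g$. Let $U$ be an $\varepsilon$-base, and let $c_U\ge0$ be the least constant with $P_e\le c_Ug$ on $U$. Then $c_U\le c^*\le(1+\varepsilon)c_U$.*

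**Proof** The first inequality is clear. The second is Proposition 3.3(2) applied to $c_Ug$. □

Let $H(A|O)$ be the conditional entropy of the input given the output, in bits. It is concave in the prior. Hence so are the Hellman-Raviv bound $\frac12H(A|O)$ and the Santhi-Vardy bound $1-2^{-H(A|O)}$. Their best multiples were obtained in [5] by evaluating them at all corner points. For fixed $n$ and $\varepsilon$, Theorem 6.1 gives these multiples within a factor $1+\varepsilon$ from $O(m)$ evaluations.

Suppose now that a fixed protocol with $m$ outputs is run $\tau$ times independently on the same secret. Sequences of outputs that differ only in order can be merged without changing $P_e$. This leaves $\binom{\tau+m-1}{m-1}$ outputs, and every positive entry is at least $p^\tau$. By Theorem 4.1, there is an $\varepsilon$-base of at most
$$C_0^{\,n}\Big(1+\tau\ln\frac1p\Big)\Big(\frac{\ln n}\varepsilon\Big)^{n-1}$$
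corner points.

The instance of Crowds [18] analysed in [5] has $n=8$ and $m=4$. For $\tau$ runs and fixed $\varepsilon$, the exact count bounds the number of points by $O(\tau^{21})$, and the general Pareto bound gives $O(\tau^7)$. Theorem 6.1 produces $O(\tau)$ points in $O(\tau^4\log(2\tau))$ operations. This comparison is asymptotic in $\tau$. The constants are large, and we have not tried to optimize them.

## 7 Appendix

For completeness we prove the count used in Corollary 5.2. The argument is the signature argument of [1, 2], and it allows zero entries.

**Proposition 7.1** *A generic matrix has at most $\binom{m+r-2}{r-1}$ corner points with a given support of size $r$.*

**Proof** The numbers $d_o$ of such a point are nonnegative integers with sum $r-1$. It suffices to show that they determine the point.

Let $u,u'$ be corners with the same support $S$ that are not proportional. Scale them so that $u\le u'$ and the set $S_0=\{i\in S:u_i=u'_i\}$ is nonempty. Then $S_0\ne S$. Since $u'$ is a corner, some set $M_o(u')$ meets both $S_0$ and $S\setminus S_0$. For this output, $t_o(u)=t_o(u')$ and $M_o(u)=M_o(u')\cap S_0$. Hence $d_o(u)<d_o(u')$. □
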